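# Gate tomography from the bitstrings of one random circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning many error rates from one random circuit have assumed that different errors produce independent Porter–Thomas distributions, which is false for local circuits. We prove a guarantee for the circuit itself. We consider $k$ Haar-random two-qubit gates on a staggered lattice of $N$ qubits, in any fixed dimension. Each gate is replaced by an arbitrary two-qubit channel within diamond distance $O(1/k)$ of it, and these channels may depend on the whole circuit. We show that computational-basis samples from this one circuit determine the noisy gates up to gauge, outside an initial and a final fraction $o(1)$ of the layers. For inverse-polynomial $\epsilon$, any given such gate is recovered to accuracy $\epsilon$, with probability $0.99$, from $\epsilon^{-2}\,\mathrm{polylog}(k)$ shots. All of them are recovered from $\epsilon^{-2}\,\mathrm{poly}(k)$ shots. For single-qubit noise there is no gauge, and both the factor $\epsilon^{-2}$ and a polynomial cost for the worst gate are necessary. The depth must be polynomial and at least $N\,\mathrm{polylog}(N)$, or at least $\mathrm{polylog}(N)$ if the final layers follow a known low-depth design layout. The estimator knows the circuit and is not computationally efficient.

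## I. Introduction

A random circuit sampling (RCS) experiment fixes a circuit, runs it many times, and records the measured bitstrings. Cross-entropy benchmarking (XEB) reduces this record to an estimate of the fidelity [1]. Manole, Mark, Gong, Ye, Polyanskiy and Choi [2] showed that it supports a far more detailed diagnosis. Following Ref. [3], they model the output as a mixture with one component for each error, and they find the minimax rate for estimating the weights.

That theory assumes that the components are independent Porter–Thomas vectors. In a local circuit, errors on the two sides of a gate leave strongly correlated patterns, and it is not obvious that many such patterns cannot cancel. Gong et al. [4] point out that linear independence of the patterns is necessary for the method to work. For local random circuits, both papers support it by computing mean overlaps. A first-order statement would also leave a gap, since at constant fidelity a constant fraction of the runs contain several errors.

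The underlying question is whether the output distribution of one local circuit determines its noise. Averaging over circuits does not answer it. The noise of a gate depends on which gate is applied and on what surrounds it, so changing the circuit changes the unknown.

We answer this question for Haar-random gates on staggered lattices, when each of the $k$ gates has error $O(1/k)$ and the depth meets the conditions of Section III. Away from the first and last layers, one circuit, one input state and one measurement basis determine every gate as a quantum channel, up to the gauge freedom of gate set tomography. No list of candidate errors is supplied. The errors may be coherent, non-unital and context dependent, and multiple errors are treated without linearization. For a typical gate, the number of shots is within a polylogarithmic factor of the $\epsilon^{-2}$ rate suggested by the Porter–Thomas model.

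The result concerns sample complexity, in the regime of Ref. [2] where amplitudes can be computed. It does not cover errors that are correlated between different gates.

## II. Overview

Suppose that two devices implement the same overall channel. Cut the circuit into a past and a future, and write the two channels as $\mathcal C_>\mathcal C_<$ and $\mathcal C'_>\mathcal C'_<$. Then

$$\mathcal C'_<\mathcal C_<^{-1}=\mathcal C_>'^{-1}\mathcal C_> .$$

The left side is built from errors before the cut, and the right side from errors after it. We show that this common operator is locally a product of single-wire maps, which means that the devices differ by a gauge transformation. There are three steps.

First, the bitstrings reveal the restriction of this operator to a small window. Distant errors contribute only a scalar. Nearby errors confine each side to a subspace of polylogarithmic dimension.

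Second, the two subspaces depend on independent gates. Their components on any $w$ chosen wires are therefore far from parallel once $3^w$ is much larger than their dimensions. Hence the operator has almost no component that is nontrivial on all $w$ wires.

Third, a nontrivial operator cannot have low weight on every cut. If it acts on a generic gate, then it acts on both inputs or on both outputs, with a controlled fraction of its norm. Repeating this $w$ times gives $2^w$ possible sets of $w$ wires. The second step excludes all of them at once because $2<3$. The loss is exponential in $w$, and $w$ is only of order $\log\log k$ for a typical gate.

**Related Work.** The closest results are those of Refs. [2, 4]. Our statistics extend their cross-entropy statistics with inserted errors. Gate set tomography [5], its linearized version [6] and random-sequence protocols [7] use many circuits, and Ref. [8] extracts a total error rate from circuits of varying depth. For a fixed fault-tolerant Clifford circuit, Pauli noise can be learned from syndrome data [9, 10]. Noiseless random circuits of logarithmic depth can be learned from queries [11] or from copies of their output state [12]. To our knowledge, no earlier theorem recovers general gate noise from a single local random circuit. We use the design theorems of Refs. [13–15], the second-moment Markov chain of Ref. [16], an estimate on Pauli expectations from Ref. [17], and the median-of-means principle [18].

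## III. Learning from one circuit

### A. Model

The qubits lie on the torus $\mathbb Z_\ell^D$ with $\ell$ even. Put $N=\ell^D$ and $d=2^N$, and call $\phi(x)=x_1+\dots+x_D$ the *height* of $x$. Layer $t$ has a direction $j(t)$ and applies a gate to every pair $\{x,x+\mathbf e_{j(t)}\}$ with $\phi(x)\equiv t \pmod 2$. The sequence $j(t)$ has a fixed even period, in which every direction occurs at both parities. For $D=1$ this is the brickwork circuit. For $D=2$, the directions $1,1,2,2,2,2,1,1$ give the staggered pattern of Ref. [1] on a torus.

After $L$ such *lattice layers* comes a *readout stage* of $L'$ layers. All $k$ gates $U_u$ are independent Haar-random two-qubit unitaries, with channels $\mathcal U_u$. The input is $|0^N\rangle$. Put $\Lambda=\lceil\log N\rceil^{D+2}$ and fix $b\ge2$. We impose two conditions.

**(D)** The readout stage consists of $\Lambda+1$ consecutive blocks, each a unitary 4-design with relative error $e^{-2\Lambda}$.

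**(S)** $L\le N^b$ and $L'+\Lambda^3=o(L)$.

Relative error is defined in Appendix F. Known theorems give two ways to meet these conditions.

* The readout stage may simply continue the lattice pattern. A connected periodic architecture with complete layers is a 4-design with diamond-norm error $\varepsilon$ after $O(N+\log(1/\varepsilon))$ layers [13]. Its relative error is then at most $d^8\varepsilon$ [14]. So an ordinary lattice circuit qualifies at polynomial depth at least $N(\log N)^{D+3}$.
* The blocks may follow the layout of Ref. [15] along a path through the qubits. This gives relative error $\varepsilon$ in depth $O(\log(N/\varepsilon))$, so any polynomial depth at least $(\log N)^{3D+7}$ qualifies.

Fix $\lambda>0$. A *device* $\mathcal G$ assigns to every gate, including those of the readout stage, a two-qubit channel $\mathcal G_u$ with

$$\|\mathcal G_u-\mathcal U_u\|_\diamond\le\gamma:=\lambda/k .$$

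It may be chosen after the circuit is drawn. We observe $n$ independent bitstrings from its output distribution $p_{\mathcal G}$. The *bulk* consists of the gates in layers $\Lambda^3\le t\le L-\Lambda^3$.

Inserting an invertible map $g_e$ and its inverse on an interior wire $e$, and absorbing them into the two adjacent gates, leaves $p_{\mathcal G}$ unchanged. This gauge freedom cannot be learned.

### B. Estimator

For each bulk gate $v$, in layer $t$ say, and each of the times $t-1$ and $t$, Appendix A defines a space $H$ of operators on the qubits near $v$. Its dimension is polylogarithmic. Let $(A_i)$ be an orthonormal basis, and let $\iota$ range over all choices of gate, time and pair $(i,j)$.

A *pattern* $\beta$ is a set $J$ of lattice gates with a pair of two-qubit Paulis for each. Its weight is $\mu(\beta)=(C\gamma)^{|J|}$. Let $\psi$ be the ideal output vector with the first Pauli of each pair inserted after its gate, and with $A_i$ inserted at the chosen time. Define $\psi'$ in the same way from the second Paulis and $A_j$. Put

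$$f_{\iota\beta}(z)=d\,\overline{\psi(z)}\,\psi'(z)-\langle\psi|\psi'\rangle,\qquad \sigma_\iota=\sum_\beta\mu(\beta)\sup_{\mathcal G}\big(\mathbb E_{p_{\mathcal G}}|f_{\iota\beta}|^2\big)^{1/2}.$$

With no insertions, $f_{\iota\beta}$ is the XEB statistic.

Split the samples into $B=\lceil24\log k\rceil$ equal batches. A device $\mathcal G'$ is *accepted* if, for every $\iota$, more than half of the batches have an empirical distribution $\hat p$ satisfying

$$\sum_\beta\mu(\beta)\,\big|\mathbb E_{\hat p}f_{\iota\beta}-\mathbb E_{p_{\mathcal G'}}f_{\iota\beta}\big|\le4\sigma_\iota\sqrt{B/n}.\tag{1}$$

The estimator $\hat{\mathcal G}$ is any accepted device, or the ideal device if there is none.

### C. Sample complexity of gate learning

**Theorem 1.** *Assume (D) and (S), let $N$ be large, and let $\epsilon,\delta\in[k^{-b},1/2]$. There is an event $\Omega$ of probability $1-o(1)$, and for each bulk gate an event "the gate is good" of probability at least $1-\delta$. These events depend only on the circuit. Suppose that $\Omega$ holds and*

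$$n\ge(\log k)^{C}\,\delta^{-a}\,\epsilon^{-2}.\tag{2}$$

*Then for every device $\mathcal G$, with probability at least $1-1/k$ over the samples, there are single-qubit linear maps $g_e=\mathrm{id}+o(1)$, one for each wire, and scalars $c_v=1+o(1)$ such that*

$$\big\|\hat{\mathcal G}_v-c_v\,(g_{e_3}\otimes g_{e_4})\,\mathcal G_v\,(g_{e_1}\otimes g_{e_2})^{-1}\big\|_\diamond\le\epsilon\tag{3}$$

*for every good gate $v$, with input wires $e_1,e_2$ and output wires $e_3,e_4$. The exponent $a$ is absolute, and $C$ depends only on $D$, the schedule, $\lambda$ and $b$.*

One gauge serves for all good gates, and the scalars can be absorbed into it by going through the gates in time order. A constant $\delta$ gives $\epsilon^{-2}\,\mathrm{polylog}(k)$ shots for a typical gate. Taking $\delta=k^{-2}$ makes all bulk gates good with probability at least $1-1/k$. The interesting range is $\epsilon\ll1/k$, where the noise is resolved to small relative error.

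Say that a device has *wire noise* if $\mathcal G_u=(\mathcal E_{e_3}\otimes\mathcal E_{e_4})\,\mathcal U_u$ for every lattice gate, with single-qubit channels $\mathcal E_e$. This includes the model of spacetime-dependent Pauli rates simulated in Ref. [2].

**Theorem 2.** *In the setting of Theorem 1, suppose that the device has wire noise, and restrict the estimator to such devices. Then, with the same probability, $\|\hat{\mathcal E}_e-\mathcal E_e\|_\diamond\le\epsilon$ for every wire $e$ that joins two good gates.*

The form of (2) cannot be improved beyond the exponents $C$ and $a$.

**Proposition 1.** *There is a constant $c>0$ such that the following holds for $\epsilon\le c/k$, $\delta\le1/2$ and any bulk gate $v$. With probability at least $c\delta$ over $U_v$, no estimator using at most $c\,\delta^{-1}\epsilon^{-2}$ shots recovers the channels on the input wires of $v$ to accuracy $\epsilon$, with probability $2/3$, for every device with wire noise.*

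The gates are independent. Taking $\delta=1/k$ therefore shows that, with probability bounded away from zero, learning all bulk wires needs at least $ck\epsilon^{-2}$ shots.

## IV. Outlook

Condition (D) is used only to control the measurement. A polylogarithmic-depth 4-design theorem for the plain lattice circuit would remove the need for a special layout at low depth. The corresponding statement for 2-designs is known in one dimension [19].

The proof uses Haar-random gates, and in particular that no single-qubit operator passes through a gate. Native gates with a conserved charge violate this, so they would need a separate argument. Errors correlated between gates, and the first and last layers, also remain open.

## References

[1] F. Arute et al., Nature **574**, 505 (2019).

[2] T. Manole, D. K. Mark, W. Gong, B. Ye, Y. Polyanskiy and S. Choi, arXiv:2510.09919.

[3] Y. Rinott, T. Shoham and G. Kalai, arXiv:2008.05177.

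[4] W. Gong, B. Ye, D. K. Mark and S. Choi, arXiv:2601.23283.

[5] E. Nielsen et al., Quantum **5**, 557 (2021).

[6] A. Miller et al., arXiv:2605.11158.

[7] J. Helsen et al., arXiv:2110.13178.

[8] Y. Liu, M. Otten, R. Bassirianjahromi, L. Jiang and B. Fefferman, arXiv:2105.05232.

[9] X. Xiao, D. Hangleiter, D. Bluvstein, M. D. Lukin and M. J. Gullans, arXiv:2601.21472.

[10] H. Zheng et al., arXiv:2601.22286.

[11] B. Fefferman, S. Ghosh and W. Zhan, *Anti-concentration for the unitary Haar measure and applications to random quantum circuits* (2024).

[12] S. Arunachalam, Q. Huang and M. Sinha, arXiv:2609.39821.

[13] D. Belkin et al., arXiv:2310.19783, Theorem 1.

[14] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).

[15] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

[16] A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brandão, arXiv:2011.12277.

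[17] A. Angrisani et al., *Classically estimating observables of noiseless quantum circuits*, arXiv:2409.01706.

[18] G. Lugosi and S. Mendelson, Found. Comput. Math. **19**, 1145 (2019).

[19] *Brickwork circuits are approximate unitary 2-designs in logarithmic depth*, arXiv:2612.34759.

[20] B. Kraus and J. I. Cirac, Phys. Rev. A **63**, 062309 (2001).

[21] F. J. Dyson, J. Math. Phys. **3**, 140 (1962).

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019).

---

# SUPPLEMENTARY MATERIAL

## Appendix A: Notation

Constants $C,c$ may depend on $D$, the schedule, $\lambda$ and $b$, unless called absolute. Note that $\log k\asymp\log N$.

**Operators.** Let $\tau$ be the normalized trace and $\langle A,A'\rangle=\tau(A^\dagger A')$. Write $A\otimes\bar A'$ for the map $\rho\mapsto A\rho A'^\dagger$, and call its factors the *ket* and the *bra*. Superoperators carry the inner product for which the Pauli pairs $P\otimes\bar Q$ are orthonormal. On two qubits its norm is equivalent to the diamond norm.

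For a set $W$ of qubits, a superscript $W$ denotes the orthogonal projection onto operators, or superoperators, that act as the identity outside $W$. We call it *reduction*. The projection $\Pi_M$ keeps the Paulis that are nontrivial on every qubit of $M$. On superoperators it acts on the ket or on the bra, and each statement below holds for either choice.

**Cuts.** A wire at time $t$ joins layers $t$ and $t+1$. Two gates or wires are *unrelated* if no directed path contains both. A *cut* is a set of lattice gates closed under moving to the past. It passes through one wire of each qubit. The first $t$ layers form the cut $\Sigma_t$.

For pairwise unrelated wires $M$, the cut $\Sigma[M]$ is obtained from $\Sigma$ by adding the past of $M$ and removing its future. It passes through $M$. We identify the wires of a cut with their qubits.

**Neighbourhoods.** Let $r$ be an integer constant, fixed in Appendix D. Let $s=O(\Lambda)$ be given by Lemma 8, with $s\ge\Lambda$, and put $h=(\Lambda+2)s$. For a bulk gate $v$ in layer $t$, let $\mathcal B$ be the set of gates within $h$ layers and distance $\Lambda^4$ of $v$. Put

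$$K=\max_v(16|\mathcal B|)^{2r}=\mathrm{polylog}(k),\qquad w=\lceil\log_{3/2}(\Lambda^2K^2/\delta)\rceil=O(\log N).$$

Let $W_j$ consist of the qubits of the layer-$t$ gates within distance $4wj$ of $v$. Thus $W_0$ is the pair of $v$. Put $W'=W_{6r}$ and $W=W_{12r}$, so that $|W|=O(\log^DN)$.

A cut is *local* if it differs from $\Sigma_{t-1}$ or $\Sigma_t$ only in gates that act within $W$ and lie within $3w$ layers of $v$. There are $e^{o(\Lambda)}$ local cuts.

**Error spaces.** For a local cut $\Sigma$, move the algebra of operators on the outputs of a gate $u$ to $\Sigma$ by conjugating with the ideal gates. Call the result $\mathcal A_u$. Let $H^-_\Sigma$ be the span of all $(A_1\cdots A_{2r})^W$ with $A_i\in\mathcal A_{u_i}$ and $u_i\in\mathcal B\cap\Sigma$. Define $H^+_\Sigma$ in the same way from $\mathcal B\setminus\Sigma$.

Each space has dimension at most $K$ and depends only on the gates on its own side of the cut. The estimator uses $H=H^-_\Sigma+H^+_\Sigma$ for $\Sigma=\Sigma_{t-1},\Sigma_t$.

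**Weights.** We also use patterns with four Paulis at each gate of $J$, including readout gates, and the same weights $\mu=(C\gamma)^{|J|}$. Since $k\gamma=\lambda$:

* all patterns have total weight at most $C$;
* those with $|J|>\Lambda$ have weight at most $e^{-\Lambda}$;
* for fixed $j$, those with more than $j$ gates in $\mathcal B$ have weight at most $k^{-j-1+o(1)}$.

## Appendix B: Proof of the Lower Bound

Let $\mathcal W$ be the span of the six single-qubit Paulis on two qubits. Let $\theta_u$ be the sine of the smallest principal angle between $\mathcal W$ and $U_u\mathcal WU_u^\dagger$. Let $\Pi$ project onto the Paulis of weight two.

**Lemma 1.** *For $0<x\le1$ we have $\Pr(\theta_u\le x)\asymp x^2$. Moreover, every traceless two-qubit operator $A$ satisfies*

$$\|A\|\le\frac2{\theta_u}\big(\|\Pi A\|+\|\Pi(U_uAU_u^\dagger)\|\big).\tag{B1}$$

*This remains true when the coefficients of $A$ lie in a Hilbert space.*

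*Proof.* In the magic basis, $\mathcal W$ is the space of antisymmetric matrices, and $U_u=O_1\,\mathrm{diag}(e^{i\varphi_j})\,O_2$ with $O_1,O_2$ real orthogonal [20]. The diagonal factor sends $E_{ij}-E_{ji}$ to

$$\cos(\varphi_i-\varphi_j)(E_{ij}-E_{ji})+i\sin(\varphi_i-\varphi_j)(E_{ij}+E_{ji}).$$

Hence $\theta_u=\frac12\min_{i<j}|e^{2i\varphi_i}-e^{2i\varphi_j}|$. The numbers $e^{2i\varphi_j}$ are the eigenvalues of $U_u^{\mathsf T}U_u$. Their joint density is proportional to the product of their pairwise distances [21], which gives the first claim.

For the second, write $A=A_1+\Pi A$ with $A_1\in\mathcal W$. Then

$$\theta_u\|A_1\|\le\|\Pi(U_uA_1U_u^\dagger)\|\le\|\Pi(U_uAU_u^\dagger)\|+\|\Pi A\|.\qquad\square$$

*Proof of Proposition 1.* With probability at least $c\delta$ we have $\theta_v\le\sqrt\delta$. Then there are Hermitian $F,F'\in\mathcal W$ with $\|F\|=1$ and $\|U_vFU_v^\dagger-F'\|\le\sqrt\delta$.

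Let one device apply $e^{-i\alpha F}$ just before $v$, and let another apply $e^{-i\alpha F'}$ just after $v$, with no other noise. For $\alpha=C\epsilon$ both are devices with wire noise, and their channels on some input wire of $v$ differ by more than $2\epsilon$.

Their output vectors are within $2\alpha\sqrt\delta$. So the laws of $n$ samples are within $2\alpha\sqrt{n\delta}$ in total variation, which is at most $1/4$ when $n\le c\delta^{-1}\epsilon^{-2}$. Any estimator then fails on one of the two devices with probability at least $3/8$. $\square$

## Appendix C: Proof of the Upper Bound

Fix a bulk gate $v$ in layer $t$. Let $\mathcal G,\mathcal G'$ be two devices with output distributions $p,p'$.

### 1. Comparing two devices

For a cut $\Sigma$, let $\mathcal C_<$ be the circuit of the channels $\mathcal G_u$, $u\in\Sigma$. Let $\mathcal C'_>$ be the circuit of the channels $\mathcal G'_u$ at the remaining lattice gates, followed by the *ideal* readout stage. Define

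$$\mathcal R_p(\rho)=d^2\langle0^N|\rho|0^N\rangle\sum_z(dp(z)-1)|z\rangle\langle z|,$$

$$X_\Sigma=\mathcal C_>'^{-1}\,\mathcal R_{p'}\,\mathcal C_<^{-1},\qquad Y_\Sigma=\mathcal C_>'^{-1}\,\mathcal R_{p}\,\mathcal C_<^{-1},\qquad\kappa_\Sigma=\langle\mathrm{id},X_\Sigma\rangle.$$

Both $X$ and $Y$ obey the *transport rule*

$$Z_{\Sigma\cup\{u\}}=\mathcal G'_u\,Z_\Sigma\,\mathcal G_u^{-1}.\tag{C1}$$

Transport across $u$ commutes with reduction to any set containing the qubits of $u$, and with any operation on other qubits. It is within $O(\gamma)$ of an isometry. Hence transport across polylogarithmically many gates changes norms by a factor of at most 2.

The next two lemmas are proved in Appendix E.

**Lemma 2.** *With probability $1-o(1)$, the following hold for all devices $\mathcal G,\mathcal G'$, all bulk gates and all local cuts.*

*(i) $X^W_\Sigma$ is within $k^{-r}$ of the space $H^-_\Sigma\otimes\overline{H^-_\Sigma}$, and $Y^W_\Sigma$ is within $k^{-r}$ of $H^+_\Sigma\otimes\overline{H^+_\Sigma}$.*

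*(ii) $\|X^W_\Sigma-\kappa_\Sigma\,\mathrm{id}\|\le k^{-9/10}$ and $c\le|\kappa_\Sigma|\le C$.*

**Lemma 3.** *We have $\mathbb E\sigma_\iota\le C$. The true device is accepted with probability at least $1-1/k$. Suppose that the event of Lemma 2 holds, that $\mathcal G$ and $\mathcal G'$ are both accepted, and that $\sigma_\iota\le CK^2/\delta$ for all indices $\iota$ of $v$. Then every local cut satisfies*

$$\|X^W_\Sigma-Y^W_\Sigma\|\le C\eta,\qquad\eta:=k^{-r}+K^3\delta^{-1}\sqrt{B/n}.\tag{C2}$$

### 2. Trees of wires

Near $v$ we lift heights to the integers. A gate on heights $j,j+1$ in layer $t'$ has position $(j,t')$. Its inputs consist of one *lower* and one *upper* wire, and so do its outputs. A lower wire leads to position $(j-1,t'\pm1)$, and an upper wire to $(j+1,t'\pm1)$.

The *upward tree* of a wire $e$ has nodes $(M,u)$, where $M$ is a set of wires and $u$ is a gate. The root is $(\emptyset,u_0)$, where $u_0$ is the higher end of $e$. A node of depth less than $w$ has two children, one for the inputs of $u$ and one for its outputs. To form a child, add the lower wire of that side to $M$, and follow the upper wire of that side to the next gate. The *leaves* are the $2^w$ sets $M$ at depth $w$. The *downward tree* is the mirror image.

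**Lemma 4.** *At each node $(M,u)$, the wires of $M$ are unrelated to each other and to $u$. If $y\ne e$ is a wire at the same time as $e$ and no higher than $e$, then $y$ is unrelated to every gate of the upward tree. The mirror statement holds for the downward tree.*

*Proof.* Let $u_0,u_1,\dots$ be the gates along a branch, and let $m_i$ be the wire added at $u_i$. Along a directed path, the height changes by at most the elapsed time.

The lower end of $m_i$ lies in the same layer as $u_{i+1}$, two units below it. For $i'>i$ it therefore differs from $u_{i'}$ by $i'-i+1$ in height and by at most $i'-i-1$ in time. So $m_i$ is unrelated to $u_{i'}$, and hence to its wires.

The lower end of $y$ differs from $u_i$ by at least $i+1$ in height and at most $i+1$ in time. A directed path through $y$ and $u_i$ forces equality in both. The branch then moves in one time direction, and the path changes height in the same sense at every step. Such a path through $u_i$ is unique, so it follows the branch. Then $y$ is a lower wire of $u_0$ at the same time as $e$, which gives $y=e$. $\square$

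Let $\Sigma^\circ$ be $\Sigma_t$ with the layer-$t$ gates in $W'$ removed. The *base cuts* are $\Sigma_{t-1}$, $\Sigma_t$ and $\Sigma^\circ$. We use both trees of each of their wires in $W_{12r-1}$, except that for $\Sigma^\circ$ we use only wires in $W_{6r-1}$.

A tree with its root in $W_j$ extends at most $w+1$ steps in space and time. The cuts $\Sigma[\cdot]$ formed from its wires therefore differ from the base cut only in gates within $W_{j+1}$, and they are local. On $W'$, the cuts formed from $\Sigma^\circ$ and from $\Sigma_{t-1}$ coincide.

### 3. Past and future disagree on the leaves

**Lemma 5.** *With probability at least $1-\delta/4$, the following holds for all these trees, with base cut $\Sigma$, and all their leaves $M$. Whenever Lemma 2(i) and (C2) hold,*

$$\|\Pi_MX^W_{\Sigma[M]}\|\le C\eta.\tag{C3}$$

*Proof.* Fix a leaf and let $H^\pm$ be the error spaces of $\Sigma[M]$. They are independent.

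Multiply the last gate before each wire of $M$ by a single-qubit unitary on that wire. This preserves the law of the circuit and conjugates $H^-$ by these unitaries. On the range of $\Pi_M$ they act through an irreducible representation of dimension $3^w$, tensored with the identity. For unit vectors in this range, the mean squared overlap after a Haar-random such rotation is therefore at most $3^{-w}$.

Summing over bases shows that the squared cosine of the smallest angle between $\Pi_MH^-$ and $\Pi_MH^+$ has mean at most $K^23^{-w}$. The cosine exceeds $1/2$ with probability at most $4K^23^{-w}$. There are at most $6|W|2^w$ leaves, and $24|W|K^2(2/3)^w\le\delta/4$ by the choice of $w$.

Suppose that all cosines are at most $1/2$, and let $\Pi_M$ act on the ket. The spaces $\Pi_MH^-\otimes\overline{H^-}$ and $\Pi_MH^+\otimes\overline{H^+}$ also have cosine at most $1/2$. The vectors $\Pi_MX^W$ and $\Pi_MY^W$ are within $k^{-r}$ of these spaces and within $C\eta$ of each other. Both therefore have norm $O(\eta)$. The bra is symmetric. $\square$

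### 4. From the leaves to the root

Put $C_u=C_0/\theta_u\ge1$ for a large absolute constant $C_0$. Lemma 1 gives $\mathbb EC_u^{15/8}<\infty$. By Markov's inequality and a union bound, with probability $1-O(k^{-1/2})$,

$$C_uC_{u'}\le k^{4/5}\quad\text{for all lattice gates }u,u'\text{ sharing a wire}.\tag{C4}$$

On a tree, set $\Gamma(M,u)=2$ at depth $w$. At other nodes set $\Gamma(M,u)=2C_u(\Gamma_++\Gamma_-)$, where $\Gamma_\pm$ are the values at the children. The gates on a branch are independent, so the root value has mean at most $2C_1^w$ with $C_1$ absolute. Let $\Gamma$ be the largest root value among the trees of $v$.

Let $Z$ be a superoperator placed at a base cut $\Sigma$, and define it at nearby cuts by (C1). Its *leaf norm* on a tree is $\max_M\|\Pi_MZ_{\Sigma[M]}\|$.

**Lemma 6.** *Assume (C4). Let $Z$ act on $W_{j+1}$ and have leaf norm $\mathsf l$ on a tree of a wire $x\in W_j$. Then*

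$$\|\Pi_xZ\|\le\Gamma\,\mathsf l+Ck^{-1/5}\|Z\|.$$

*Proof.* Put $\nu(M)=\|\Pi_MZ_{\Sigma[M]}\|$. Two cuts through $M$ differ only in gates that avoid the qubits of $M$. So using any other of the cuts below that passes through $M$ changes this norm by a factor of at most 2. At a node, put

$$\bar\nu(M,u)=\max\{\nu(M\cup\{e\}):e\text{ a wire of }u\}.$$

By Lemma 4 there is a cut through $M$ and both inputs of $u$. Adding $u$ gives a cut through $M$ and both outputs. The values of $\Pi_MZ$ at these two cuts are related by conjugation with $\mathcal U_u$, up to an error $O(\gamma)\nu(M)$.

Apply (B1) to the part of $\Pi_MZ$ that is nontrivial on the pair of $u$, treating all other tensor factors as coefficients. The two terms on the right are the components on both inputs and on both outputs. In each, the lower wire belongs to the set of a child $(M_\pm,u_\pm)$, and the upper wire is a wire of $u_\pm$. Hence

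$$\bar\nu(M,u)\le C_u\big(\bar\nu(M_+,u_+)+\bar\nu(M_-,u_-)+\gamma\,\nu(M)\big).\tag{C5}$$

We claim that

$$\bar\nu(M,u)\le\Gamma(M,u)\,\mathsf l+2\gamma C_u\,\nu(M).$$

At depth $w$ this holds because $\bar\nu(M,u)\le2\nu(M)$. Suppose it holds at both children, and insert it into (C5). Since $\nu(M_\pm)\le\bar\nu(M,u)$, the extra terms are at most $2\gamma C_u(C_{u_+}+C_{u_-})\bar\nu(M,u)$. By (C4) this is at most $\frac12\bar\nu(M,u)$, and rearranging proves the claim.

At the root, $\|\Pi_xZ\|\le\bar\nu(\emptyset,u_0)$, $\nu(\emptyset)=\|Z\|$ and $C_{u_0}\le k^{4/5}$. $\square$

**Lemma 7.** *Assume (C4). Let $j_0\in\{0,6r\}$, and let $Z$ act on $W_{j_0+6r}$ with $\|Z\|\le C$. Suppose that $Z^S=0$ for some $S\subseteq W_{j_0}$. Suppose also that each $x\in W_{j_0+6r-1}\setminus S$ has a tree on which the ket and bra leaf norms are at most $C\eta$. Then*

$$\|Z^{W_{j_0}}\|\le C|W|\Gamma\eta.$$

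*Proof.* Every nonzero component of $Z^{W_j}$ is nontrivial on the ket or the bra of some $x\in W_j\setminus S$. Also $\|\Pi_xZ^{W_j}\|\le\|\Pi_xZ^{W_{j+1}}\|$, and reduction to $W_{j+1}$ does not increase the leaf norms. Applying Lemma 6 to $Z^{W_{j+1}}$ and summing over $x$ gives

$$\|Z^{W_j}\|\le C|W|\Gamma\eta+k^{-1/6}\|Z^{W_{j+1}}\|.$$

Iterate $6r$ times and use $k^{-r}\le\eta$. $\square$

## Appendix D: Proofs of Main Results

Let $\Omega$ be the intersection of (C4) with the event of Lemma 2. Call $v$ *good* if the event of Lemma 5 holds and

$$\max_{\iota\text{ of }v}\sigma_\iota\le CK^2/\delta,\qquad\Gamma\le C|W|C_1^w/\delta,\qquad C_v\le C/\delta.$$

By Markov's inequality, each of these three bounds fails with probability at most $\delta/4$.

Assume that $\Omega$ holds and that the true device $\mathcal G$ is accepted. Put $\mathcal G'=\hat{\mathcal G}$. Then (C3) holds at every good gate.

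### 1. Proof of Theorem 1

For a wire $y$ of a bulk gate, at time $t'$, define

$$g_y=X_{\Sigma_{t'}}^{\{y\}}\big/\kappa_{\Sigma_{t'}}.$$

Use the same formula for all other wires at these times. It does not refer to any particular gate. We have $\langle\mathrm{id},g_y\rangle=1$, and Lemma 2(ii) gives $\|g_y-\mathrm{id}\|\le Ck^{-9/10}$. Fix a good gate $v$ and put $\eta_1=|W|^2\Gamma\eta$.

*Step 1: $X$ is a product near $v$.* Let $\Sigma\in\{\Sigma_{t-1},\Sigma_t\}$ and $y\in W'$. Let $\mathsf P_y$ act on the tensor factor of $y$ by $\mathcal S\mapsto\langle\mathrm{id},\mathcal S\rangle g_y$. Put $Z=(1-\mathsf P_y)X^W_\Sigma$, so that $Z^{\{y\}}=0$.

For $x\ne y$, choose the upward tree of $x$ if $x$ is at least as high as $y$, and the downward tree otherwise. By Lemma 4, reaching the cuts of its leaves involves no gate on the qubit of $y$. So $\mathsf P_y$ commutes with this transport and with $\Pi_M$, and (C3) bounds the leaf norms of $Z$ by $C\eta$.

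Lemma 7 with $j_0=6r$ and $S=\{y\}$ gives $\|(1-\mathsf P_y)X^{W'}_\Sigma\|\le C|W|\Gamma\eta$. Any product of distinct $\mathsf P_y$, $y\in W'$, has norm at most 2. Telescoping gives

$$\Big\|X^{W'}_\Sigma-\kappa_\Sigma\bigotimes_{y\in W'}g_y\Big\|\le C\eta_1.\tag{D1}$$

*Step 2: the two times are compatible.* Put

$$Z=X^{W'}_{\Sigma^\circ}-\frac{\kappa_{\Sigma^\circ}}{\kappa_{\Sigma_{t-1}}}\,X^{W'}_{\Sigma_{t-1}}.$$

Its identity component vanishes. The two cuts agree on $W'$, so (C3), applied to each term, bounds the leaf norms of $Z$ by $C\eta$. Lemma 7 with $j_0=0$ and $S=\emptyset$, together with (D1), gives

$$X^{W_0}_{\Sigma^\circ}=\kappa_{\Sigma^\circ}\,g_{e_1}\otimes g_{e_2}+O(\eta_1).$$

On the other hand, $X^{W'}_{\Sigma^\circ}$ is obtained by transporting $X^{W'}_{\Sigma_t}$ backward through the layer-$t$ gates in $W'$. By (D1), it is within $O(\eta_1)$ of a tensor product over these gates. Reducing to $W_0$ gives

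$$X^{W_0}_{\Sigma^\circ}=c'\,\mathcal G_v'^{-1}(g_{e_3}\otimes g_{e_4})\,\mathcal G_v+O(\eta_1)$$

for a scalar $c'$. Comparing the two formulas proves (3) with error $O(\eta_1)$ and $c_v=c'/\kappa_{\Sigma^\circ}$. Lemma 2(ii) and (C1) give $c_v=1+o(1)$.

*Step 3: choice of parameters.* By the definition of $w$ and of a good gate, there is an absolute constant $a_0$, independent of $r$, such that

$$C_v\eta_1\le(\log k)^{C}\,\delta^{-a_0}\big(k^{-r}+n^{-1/2}\big).$$

Choose $r=\lceil b(a_0+1)\rceil+1$ and $a=2a_0$. Then (2) makes $C_v\eta_1$ smaller than any prescribed constant multiple of $\epsilon$. This proves the theorem. $\square$

### 2. Proof of Theorem 2

Let $v$ be good. Put $\mathcal S=g_{e_1}\otimes g_{e_2}$ and $h_e=\hat{\mathcal E}_e^{-1}g_e\mathcal E_e$. Step 2 above gives

$$\mathcal U_v\,\mathcal S\,\mathcal U_v^{-1}=c_v\,h_{e_3}\otimes h_{e_4}+O(\eta_1).$$

Let $x$ be the sum of the distances of $g_{e_1},g_{e_2}$ from $\mathbb C\,\mathrm{id}$. Let $x'$ be the same sum for $h_{e_3},h_{e_4}$. Both are $O(k^{-9/10})$, and the last display gives $x'\le C(x+\eta_1)$.

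The component of $\mathcal S$ that is nontrivial on both qubits has norm $O(x^2)$. For $\mathcal U_v\mathcal S\mathcal U_v^{-1}$ it has norm $O(x'^2+\eta_1)$. Applying (B1) to the ket and to the bra gives

$$x\le CC_v\big(x^2+x'^2+\eta_1\big).$$

Since $C_v\le k^{4/5}$, the quadratic terms can be absorbed. Hence $x+x'\le CC_v\eta_1$.

Now let $e$ join two good gates. The later gate shows that $g_e$ is close to $\mathrm{id}$, and the earlier gate shows that $h_e$ is close to a multiple of $\mathrm{id}$. So $\mathcal E_e$ is close to a multiple of $\hat{\mathcal E}_e$. Both preserve the trace, so the multiple is close to 1. By Step 3, the total error is at most $\epsilon$. $\square$

## Appendix E: Proofs Deferred from Appendix C

### 1. Proof of Lemma 2

*Step 1: expansion.* For a superoperator $\mathcal T$, the definition of $X_\Sigma$ gives

$$\langle\mathcal T,X_\Sigma\rangle=\sum_z(dp'(z)-1)\,\overline{\langle z|\varrho|z\rangle}.\tag{E1}$$

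Here $\varrho$ is the output of a *test circuit* on input $|0^N\rangle\langle0^N|$. This circuit uses $(\mathcal G_u^{-1})^\dagger$ for $u\in\Sigma$, applies $\mathcal T$ at the cut, uses $(\mathcal G_u'^{-1})^\dagger$ at the other lattice gates, and has an ideal readout stage.

Write the gate that produces the data as $\sum\chi_u(P_1,P_2)(P_1\otimes\bar P_2)\,\mathcal U_u$. Write the test gate in the same way, with coefficients $\tilde\chi_u(P_3,P_4)$. Then

$$\chi_u\overline{\tilde\chi_u}=\mathbf 1\{P_1=P_2=P_3=P_4=I\}+\Delta_u,\qquad|\Delta_u|\le C\gamma.$$

Take $\mathcal T=P\otimes\bar Q$ with Paulis $P,Q$ on $W$. Multiplying out, and using $\sum_zp'(z)=1$, gives $\langle\mathcal T,X_\Sigma\rangle=\sum_\omega c_\omega\xi_\omega$. The sum is over patterns with four Paulis per gate, $c_\omega=\prod_{u\in J}\Delta_u$ satisfies $|c_\omega|\le\mu(\omega)$, and

$$\xi_\omega=d\sum_z\psi_1(z)\overline{\psi_2(z)}\,\overline{\psi_3(z)}\psi_4(z)-\langle\psi_2|\psi_1\rangle\langle\psi_3|\psi_4\rangle.$$

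The vector $\psi_i$ is the ideal output with the Paulis $P_i$ inserted after the gates of $J$. In addition, $P$ is inserted at the cut in $\psi_3$, and $Q$ in $\psi_4$. Only patterns with $P_3=P_4=I$ in the readout stage occur. The same expansion holds for $Y_\Sigma$, with different coefficients.

The numbers $\xi_\omega$ do not depend on the devices. Inserted Paulis can be absorbed into Haar-random gates, so each $\psi_i$ has the law of the ideal output. Condition (D) then gives $\mathbb E|\xi_\omega|\le C$.

*Step 2: removing distant layers.* Let $|J|\le\Lambda$. Some block of the readout stage avoids $J$. There is also a slab of $s$ layers avoiding $J$ on each side of $v$, between $s$ and $h$ layers away. Choose these as functions of $J$ and $t$. Call the gates between the slabs the *middle*.

Let $V_i^-$ and $V_i^+$ be the parts of the middle before and after the cut, with the Paulis $P_i$ inserted. Put

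$$E_1^-=V_1^-V_3^{-\dagger},\qquad E_2^-=V_2^-V_4^{-\dagger},\qquad E_1^+=V_3^{+\dagger}V_1^+,\qquad E_2^+=V_4^{+\dagger}V_2^+.$$

Apply Lemma 9 to the block. Then apply Lemma 8 to the later slab and to the earlier slab, in each of the two resulting overlaps. This gives $\mathbb E|\xi_\omega-\hat\xi_\omega|\le Ce^{-\Lambda}$, where

$$\hat\xi_\omega=\zeta_\omega\,\tau(PE_1^+E_1^-)\,\overline{\tau(QE_2^+E_2^-)}.$$

Here $|\zeta_\omega|\le1$, and $\zeta_\omega$ depends neither on $P,Q$ nor on the Paulis in the middle. Put $\hat\xi_\omega=0$ if $|J|>\Lambda$. Then

$$\mathbb E\sum_\omega\mu(\omega)|\xi_\omega-\hat\xi_\omega|\le Ce^{-\Lambda}.$$

There are $e^{o(\Lambda)}$ choices of $(v,\Sigma,P,Q)$. So with probability $1-o(1)$ the sum is at most $e^{-\Lambda/2}$ for all of them. On this event, for all devices,

$$\Big\|X^W_\Sigma-\sum_{|J|\le\Lambda}c_\omega\zeta_\omega\,(E_1^+E_1^-)^W\otimes\overline{(E_2^+E_2^-)^W}\Big\|\le e^{-\Lambda/4},\tag{E2}$$

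and likewise for $Y^W_\Sigma$.

*Step 3: one side cancels.* Fix $J$, and sum $E_1^+\otimes\bar E_2^+$, with its coefficients, over the Paulis in the part of the middle after the cut. The result is obtained from $\mathrm{id}$ by going backward through those gates and applying

$$\mathcal S\mapsto\mathcal U_u^{-1}\mathcal S\,\mathcal U_u\quad(u\notin J),\qquad\mathcal S\mapsto\mathcal G_u'^{-1}\mathcal S\,\mathcal G'_u-\mathcal U_u^{-1}\mathcal S\,\mathcal U_u\quad(u\in J).$$

The first map fixes $\mathrm{id}$ and the second annihilates it. So only sets $J$ that avoid this part of the middle contribute to (E2), and for them $E_1^+=E_2^+=I$.

For $Y_\Sigma$ the data come from $\mathcal G$. The same argument before the cut, with $\mathcal S\mapsto\mathcal G_u\mathcal S\mathcal G_u^{-1}$, leaves only $E_1^-=E_2^-=I$.

*Step 4: removing distant qubits.* Each surviving $E_i^\pm$ is a product of unitaries from the algebras $\mathcal A_u$, two for each gate $u$ of $J$ in the middle. Each factor is supported within distance $2h$ of its gate.

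Since $|J|\le\Lambda$, there is a shell of width $5h$ around $W$, within distance $\Lambda^4$ of $v$, that avoids $J$. The factors outside the shell have supports disjoint from $W$ and from the factors inside. Under reduction to $W$ they contribute only a scalar.

Thus, if $J$ has at most $r$ gates in $\mathcal B$, its terms lie in $H^-_\Sigma\otimes\overline{H^-_\Sigma}$ for $X$, and in $H^+_\Sigma\otimes\overline{H^+_\Sigma}$ for $Y$. The remaining terms have total norm at most $k^{-r-1+o(1)}$. This proves (i).

If $J$ avoids $\mathcal B$, its terms are multiples of $\mathrm{id}$. This proves the first part of (ii). The bound $|\kappa_\Sigma|\le C$ follows from (E2).

*Step 5: the lower bound on $|\kappa_\Sigma|$.* Take $P=Q=I$, so that $\xi_\omega$ does not depend on the cut. Call $J$ *sparse* if it avoids the readout stage and the first $s$ layers, and its gates are more than $s$ layers apart. The other patterns have weight $O((L'+s)/L)=o(1)$ by (S).

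Let $\xi^0_\omega$ be the indicator that $P_1=P_3$ and $P_2=P_4$ at every gate of $J$. For sparse $J$, apply Lemma 9, which now has $\zeta=1$. Then remove the insertions one at a time, latest first, by Lemma 8. This gives $\mathbb E|\xi_\omega-\xi^0_\omega|\le C(1+|J|)e^{-\Lambda}$.

Hence $\sum_\omega\mu(\omega)|\xi_\omega-\xi^0_\omega|=o(1)$ with probability $1-o(1)$. On this event, for all devices and cuts,

$$\kappa_\Sigma=\prod_u\sum_{P,Q}\chi_u(P,Q)\overline{\tilde\chi_u(P,Q)}+o(1).$$

Each of the $k$ factors is $1+O(\lambda/k)$, so $|\kappa_\Sigma|\ge c$. $\square$

### 2. Proof of Lemma 3

Expand $p_{\mathcal G}$ in patterns, with coefficients bounded by $\mu$. The arithmetic–geometric mean inequality bounds $\sup_{\mathcal G}\mathbb E_{p_{\mathcal G}}|f_{\iota\beta}|^2$ by $2\|\psi\|^2\|\psi'\|^2$ plus a $\mu$-weighted sum of terms $Cd^2\sum_z|\varphi(z)|^6$. Here $\varphi$ is $\psi$, $\psi'$, or an ideal output with Paulis inserted. By (D), each $d^2\sum_z|\varphi(z)|^6$ has mean at most $7\,\mathbb E\|\varphi\|^6$. For $\psi$ and $\psi'$ this uses that the $A_i$ depend only on lattice gates.

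Let $\rho_W$ be the reduced state just before $A_i$ is inserted. Since $\|A_i\|=1$,

$$\|\psi\|^2\le\big\|2^{|W|}\rho_W\big\|_{\rm op}\le1+\sum_{P\ne I}|\operatorname{tr}(P\rho_W)|.$$

Lemma 8 bounds the $L^3$ norm of the right side by $1+4^{|W|}e^{-2\Lambda/3}\le2$. The same holds for $\psi'$. Hence $\mathbb E\sigma_\iota\le C$.

For the true device, the left side of (1) has mean at most $\sigma_\iota\sqrt{B/n}$ over the samples. So each batch satisfies (1) with probability at least $3/4$. By Hoeffding's inequality, a given index fails with probability at most $e^{-B/8}\le k^{-3}$. There are at most $k^2$ indices, which proves the second claim.

If $\mathcal G$ and $\mathcal G'$ are both accepted, then for each $\iota$ some batch satisfies (1) for both. Expanding the test circuit in (E1) in patterns gives, for $\Sigma\in\{\Sigma_{t-1},\Sigma_t\}$,

$$\big|\langle A_i\otimes\bar A_j,\,X_\Sigma-Y_\Sigma\rangle\big|\le\sum_\beta\mu(\beta)\,\big|\mathbb E_{p'}f_{\iota\beta}-\mathbb E_pf_{\iota\beta}\big|\le8\sigma_\iota\sqrt{B/n}.$$

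By Lemma 2(i), $X^W_\Sigma-Y^W_\Sigma$ is within $2k^{-r}$ of $H\otimes\bar H$, which has dimension at most $4K^2$. This gives (C2) for these two cuts. Transport gives it for all local cuts. $\square$

## Appendix F: Further Technical Background

### 1. A slab of lattice layers

**Lemma 8.** *There is $s=O(\Lambda)$ with the following property. Let $V$ be the unitary of $s$ consecutive lattice layers. Let $A$ and $\rho$ be operators independent of $V$, with $\|A\|_{\rm op}\le1$ and trace norm $\|\rho\|_1\le1$. Then*

$$\mathbb E\big|\operatorname{tr}(\rho V^\dagger AV)-\operatorname{tr}(\rho)\,\tau(A)\big|^2\le e^{-2\Lambda}.$$

*Proof.* Put $T(P,Q)=\mathbb E\,\tau(QV^\dagger PV)^2$. This is the transition matrix of the chain in which each gate replaces a nontrivial two-qubit Pauli by a uniformly random nontrivial one. The law of $V$ is invariant under Paulis on both sides, so cross terms vanish, and the left side equals

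$$\sum_{P\ne I}|\tau(PA)|^2\sum_QT(P,Q)\,|\operatorname{tr}(\rho Q)|^2.$$

The entry $T(P,Q)$ depends on $Q$ only through its support. For a set $S$ we have $\sum_{\operatorname{supp}Q=S}|\operatorname{tr}(\rho Q)|^2\le2^{|S|}$, as in Ref. [17]. It therefore suffices to bound

$$q(P)=\sum_QT(P,Q)(2/3)^{|Q|}\qquad(P\ne I),$$

where $|Q|$ is the weight of $Q$.

We use the dual chain on subsets of qubits [16]. A gate with exactly one qubit in $S$ removes that qubit with probability $4/5$, and adds the other with probability $1/5$. One step of the Pauli chain maps the function $\mathbf 1\{\operatorname{supp}Q\subseteq S\}$ to its average over one step of the dual chain.

If $S_0$ contains each qubit independently with probability $2/3$, then $q(P)=\Pr(\operatorname{supp}P\subseteq S_s)$. So $q$ is largest for a Pauli on a single qubit $x$. For such a Pauli, running the dual chain from $\{x\}$ in the opposite order gives $1+3q(P)=\mathbb E\,3^{|S_s|}$.

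Each gate that changes $S$ multiplies $3^{|S|}$ by $13/15$ on average. Such a gate occurs in every period until $S$ is empty or full. Also $4^{|S|}$ is a martingale, so $S_s$ is full with probability at most $4^{1-N}$. Hence

$$3q(P)\le3e^{-cs}+4(3/4)^N,$$

which proves the lemma. $\square$

### 2. A design block

A random unitary $V$ is a 4-design with relative error $\varepsilon$ if its fourfold twirl lies between $1-\varepsilon$ and $1+\varepsilon$ times the Haar twirl, in the completely positive order. Passing to Choi matrices gives

$$\big|\mathbb E\,\varphi\bar\varphi'-\mathbb E_{\rm Haar}\,\varphi\bar\varphi'\big|\le\varepsilon\,\|\varphi\|_{L^2(\rm Haar)}\|\varphi'\|_{L^2(\rm Haar)}\tag{F1}$$

for homogeneous polynomials $\varphi,\varphi'$ of equal degree at most 4 in the entries of $V$.

**Lemma 9.** *Let $V$ be a block as in (D). Let $a_1,\dots,a_4$ be unit vectors and let $R_1,R_2,R_3=R_4$ be unitaries, all independent of $V$. Define $\xi$ from the vectors $\psi_i=R_iVa_i$ as in Appendix E. Then*

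$$\mathbb E\big|\xi-\zeta\,\langle a_3|a_1\rangle\langle a_2|a_4\rangle\big|\le Ce^{-\Lambda},\qquad\zeta=\frac1d\sum_z(R_1R_3^\dagger)_{zz}(R_3R_2^\dagger)_{zz}.$$

*Proof.* First let $V$ be Haar-random. By the second-moment formula, the first term of $\xi$ has mean

$$\tau(R_1R_2^\dagger)\langle a_2|a_1\rangle\langle a_3|a_4\rangle+\zeta\,\langle a_3|a_1\rangle\langle a_2|a_4\rangle+O(1/d).$$

The first summand equals the mean of the term subtracted in $\xi$.

The function $\xi$ is invariant under a global phase of $V$. The Poincaré inequality on $SU(d)$ [22] gives $\operatorname{Var}\xi\le(C/d)\,\mathbb E\|\nabla\xi\|^2$ in the unnormalized Hilbert–Schmidt metric. Differentiating one of the four amplitudes in the first term gives squared norm $d^2\sum_z|F_z|^2$, where $F_z$ is the product of the other three. This has mean at most 6. The second term has bounded gradient. So $\operatorname{Var}\xi=O(1/d)$.

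Finally, a product of $j\le4$ amplitudes has $L^2(\mathrm{Haar})$ norm $O(d^{-j/2})$. Expand $\xi$ and $|\xi|^2$ into such products and apply (F1). Replacing the Haar measure by the block then changes $\mathbb E\xi$ and $\mathbb E|\xi|^2$ by $O(e^{-2\Lambda})$. The claim follows from the Cauchy–Schwarz inequality. $\square$
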